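# Quantization Limits of Statistical Destriping of Pushbroom-Type Images

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how precisely the gains of a pushbroom array can be estimated from one quantized image. The rows of the scene are assumed independent, its columns share an unknown histogram with bounded and nonvanishing density, and the gains fill an interval. Estimators based on adjacent columns have a worst-case error floor, whatever the size of the array. We show that the floor can be removed above an explicit critical number of gray levels, under a mild condition on the converter, and that no estimator removes it below that number. The critical number is about 40 for gains within ±2.5%. Above it, a linear program attains the minimax error up to subpolynomial factors. For square images of $R$ rows with finely spread gains, and for almost every position of the thresholds, this error is $R^{-(1-1/m)/2+o(1)}$, where $m$ counts the quantization steps that are relatively finer than the spread of the gains. For integer thresholds, the exponent is limited by the number of primes up to the highest threshold.**

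***Index Terms*—Calibration, Diophantine approximation, gain measurement, image sensors, minimax estimation, quantization.**

## I. Introduction

STRIPES appear in a pushbroom image because each column is recorded by its own detector, and the detectors have slightly different gains. Self-calibration estimates these gains from an ordinary image. However, the detector outputs are digitized before they can be processed, and the gain differences to be measured may amount to less than one gray level.

Statistical destriping methods mainly use two kinds of information. Histogram matching assumes that all detectors receive the same distribution of intensities [2], [3]. The maximum *a posteriori* (MAP) method of Carfantan and Idier [1] relies on the similarity of adjacent columns. It has since been extended to multiscale processing [4] and to affine responses [5]. The consistency result of [1] concerns unquantized data. Quantization is examined there by simulation, and the advantage of MAP over moment matching is reported to hold above 6 bits [1, Sec. VI-C]. To our knowledge, it has remained unknown how much of the loss at low resolution is due to the method and how much to the data.

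Related phenomena are known in other fields. An unknown monotone function observed through known shifts is subject to a periodic ambiguity. This was studied by Levine [6] in measurement theory and by Grossberg and Nayar [7] for camera responses. Fine and Wilf [8] found how long an interval must be for two periods to interact. Johnstone and Raimondo [9] showed that Diophantine approximation can govern the minimax rate of a linear inverse problem. Ellenberg and Jain [10] obtained nearly sharp rates for recovering a dense set of points from noiseless comparisons of distances. We use ideas from all of these works. None of them covers the present problem, where both the histogram and the gains are unknown and each gain is seen through finitely many noisy samples.

In this paper, we work under the histogram matching assumption, with independent rows and with gains that fill an interval. A comparison of two columns cannot then guarantee a relative precision of smaller order than $1/T$, where $T$ is the highest threshold in gray levels. The whole array can do much better, because its unequal gains interleave the thresholds like the marks of a vernier. We find the critical value of $T$ at which this begins. Above it, for all converters that are regular in the sense of Definition 1, we prove upper and lower bounds that match up to subpolynomial factors. We also show that slightly more than $\log_2\log R$ bits give an error $R^{-1/2+o(1)}$ on square images with finely spread gains.

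Section II gives the model, the limitation of pairwise methods, and the main theorem. The estimator is defined in Section III, and its convergence is established in Section IV. Section V proves the lower bounds. Section VI discusses numerical values and the scope of the assumptions.

## II. Problem Statement

### A. Image Formation and Converter Model

The image has $R$ rows and $C\ge2$ columns. As in [1], detector $c$ responds to the intensity $x_{r,c}>0$ with the output $g_cx_{r,c}$. The converter compares this output with the known thresholds
$$T,\ T-1,\ \dots,\ T-n,\qquad T>n\ge1,$$
and records the one cell $y_{r,c}$, out of $n+2$, that contains it. The number $T$ need not be an integer, which allows for rounding or for a known common offset. For our upper bounds, any further levels of the converter can be merged into the two extreme cells.

The gains belong to $[g_{\max}e^{-w},g_{\max}]$. Let
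$$\theta_c=\log\frac{g_{\max}}{g_c}\in[0,w],\qquad X_{r,c}=\log(g_{\max}x_{r,c}),\qquad t_k=\log(T-k).$$
Observing the image $\boldsymbol y$ amounts to knowing which of the inequalities
$$X_{r,c}<t_k+\theta_c,\qquad k=0,\dots,n \tag{1}$$
hold. The logarithmic steps $a_k=t_{k-1}-t_k$ increase with $k$, and $a_1\ge1/T$.

### B. Assumptions and Error Indices

Let $S=[t_n,t_0+w]$, and fix $0<f_-<f_+$ with $f_-|S|<1$.

**H1.** The rows of $\boldsymbol X$ are independent. All pixels have the same unknown distribution function $F(s)=\Pr(X_{r,c}<s)$, and
$$f_-(s'-s)\le F(s')-F(s)\le f_+(s'-s)\qquad\text{for }s<s'\text{ in }S.$$
The dependence within a row is arbitrary.

**H2.** Every point of $[0,w]$ is within a distance $h$ of some $\theta_c$.

For an error vector $\boldsymbol u=\widehat{\boldsymbol\theta}-\boldsymbol\theta$, define
$$L_-(\boldsymbol u)=\frac1{C-1}\sum_{c<C}|u_c-u_{c+1}|,\qquad L_+(\boldsymbol u)=\max_cu_c-\min_cu_c .$$
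Both ignore a common factor in the gains. The logarithmic counterparts of the indices $\max_{\rm V}$ and $\sigma_{\rm E}$ of [1] are $\max_c|u_c-u_{c+1}|$ and the standard deviation of the $u_c$. They lie between $L_-/4$ and $L_+$, so our results apply to both. The minimax errors are
$$\mathcal R_\pm=\inf_{\widehat{\boldsymbol\theta}}\ \sup\ \mathrm E\,L_\pm(\widehat{\boldsymbol\theta}-\boldsymbol\theta),$$
where the supremum is over all scenes and gains that satisfy H1 and H2. Let
$$\varepsilon=\sqrt{(\log C)/R},\qquad \eta=2h+\varepsilon .$$
Unless stated otherwise, limits are taken with $T,n,w,f_\pm$ fixed and
$$\eta\to0,\qquad Ch/\log C\to\infty,\qquad \log C=O(\log R). \tag{2}$$
The main example is $C=R$ and $h=(\log C)^2/C$. The letter $K$ denotes positive constants that depend only on the fixed parameters.

Under (2), independent $\theta_c$ with a density at least $1/(2w)$ satisfy H2 with probability tending to one. Indeed, $[0,w]$ is covered by at most $C$ subintervals of length $h$, each of which is empty with probability at most $e^{-Ch/(2w)}$.

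Our examples are perturbations of one histogram. Fix $f_0\in(f_-,f_+)$ with $f_0|S|<1$. Let $F_0$ be the distribution function of the uniform law on the interval of length $1/f_0$ that has the same center as $S$.

### C. Estimators Based on Adjacent Columns

Let the MAP method of [1] be applied to $\boldsymbol y$, with a positive intensity assigned to each cell. As $R\to\infty$ with $C$ and the tuning fixed, its normalized criterion separates into one term per pair of adjacent columns. If a limiting term has a unique minimizer, the limit of the corresponding estimated difference depends only on the joint law of the two quantized columns. Uniqueness always holds for the quadratic and hyperbolic potentials.

*Proposition 1:* Let $\kappa=\min(1-f_-/f_0,\ f_+/f_0-1)$. Any function of the joint law of the first two quantized columns differs from $\theta_2-\theta_1$ by at least $\kappa\min(1/T,w)/4$ for some $\theta_1,\theta_2\in[0,w]$ and some scene satisfying H1, whatever the other gains.

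*Proof:* Let $\alpha=\min(a_1,w)/2$. Let $e$ be the sum of the symmetric triangular functions with bases $[t_k,t_k+2\alpha]$ and height $\kappa\alpha$. The bases have disjoint interiors, so $F_1(s)=F_0(s+e(s))$ satisfies H1. Moreover,
$$F_1(t_k)=F_0(t_k),\qquad F_1(t_k+\alpha)=F_0(t_k+(1+\kappa)\alpha).$$
For independent pixels, the choices $(F,\theta_1,\theta_2)=(F_1,0,\alpha)$ and $(F_0,0,(1+\kappa)\alpha)$ therefore give the same law. The error is at least $\kappa\alpha/2$ for one of them. ■

The same example defeats every estimator if all gains take only these two values. Some condition such as H2 is thus necessary.

### D. Main Result

The critical value of $T$ is
$$T^*=\frac1{1-e^{-w/2}},$$
so that $T>T^*$ if and only if $w>2a_1$.

*Definition 1:* The converter is *regular* if $n\ge3$, $T\ge9$, and $T$ is rational or transcendental.

The last condition excludes only countably many values.

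*Definition 2:* For $T>T^*$, let $m$ be the number of steps $a_k<w$, and let $d$ be the dimension over $\mathbb Q$ of the span of $a_1,\dots,a_m$. With $\|\cdot\|$ denoting the distance to the nearest integer, let $\|\tau\boldsymbol a\|=\max_{k\le m}\|\tau a_k\|$ and
$$\Omega(\eta)=\max_{\tau\ge1/w}\ \frac1{\max(\tau,\ \|\tau\boldsymbol a\|/\eta)}. \tag{3}$$

The function $\Omega$ is nondecreasing, and $\Omega(s\eta)\le s\Omega(\eta)$ for $s\ge1$. It is large when the steps are all close to multiples of a fairly large common period $1/\tau$.

*Theorem 1:* Assume H1, H2, and (2).

a) If $T<T^*$, then $\liminf\mathcal R_->0$.

b) If $T>T^*$ and the converter is regular, then $\mathcal R_+\to0$. For every $\epsilon>0$, we eventually have
$$\eta^{\epsilon}\,\Omega(\eta)\le\mathcal R_-\le\mathcal R_+\le K\,\Omega(\eta).$$

c) In case b), $\Omega(\eta)\ge\eta^{1-1/d}/K$. If $T$ is an integer, then $d$ is at most the number of primes up to $T$. For given $n\ge3$ and $w$, and for almost every $T>\max(T^*,9,n)$, we have $d=m$ and
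$$\mathcal R_\pm=\eta^{1-1/m+o(1)}.$$

Part a) is Proposition 6. Part b) follows from Propositions 3 and 7, and part c) from b) and Proposition 10.

## III. New Estimator

### A. Definition and Computation

Let $\widehat p_{k,c}$ be the proportion of rows for which (1) holds. It estimates $F(t_k+\theta_c)$. Two close proportions therefore indicate two close values of $t_k+\theta_c$, even when they come from distant columns and different thresholds. We define $\widehat{\boldsymbol\theta}$ from any solution $(\widehat\beta,\widehat{\boldsymbol\theta})$ of the linear program that minimizes $\beta$ subject to $\sum_c\vartheta_c=0$ and
$$|t_k+\vartheta_c-t_{k'}-\vartheta_{c'}|\le\beta\left(|\widehat p_{k,c}-\widehat p_{k',c'}|+\varepsilon\right)\quad\text{for all }k,k',c,c'. \tag{4}$$
The estimated gains are proportional to $e^{-\widehat\theta_c}$. The program has $C+1$ variables and $O(n^2C^2)$ constraints. It requires no knowledge of $F$, $f_\pm$, $w$, or $h$.

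### B. Reduction to a Deterministic Problem

Let $\Gamma(\eta)$ be the supremum of $\sup U-\inf U$ over the functions $U:[0,w]\to\mathbb R$ such that
$$|U(x)-U(x')|\le|x-x'+t_k-t_{k'}|+\eta\quad\text{for all }x,x',k,k'. \tag{5}$$

*Proposition 2:* Under H1 and H2, for all $R$ and $C$,
$$\mathrm E\,L_+(\widehat{\boldsymbol\theta}-\boldsymbol\theta)\le K_0\,(\Gamma(\eta)+\eta),$$
where $K_0$ depends only on $f_-$ and $f_+$.

*Proof:* Let $\Delta=\max_{k,c}|\widehat p_{k,c}-F(t_k+\theta_c)|/\varepsilon$. The Dvoretzky–Kiefer–Wolfowitz inequality [11] states that the empirical distribution function of $R$ independent and identically distributed (i.i.d.) samples has a uniform error above $s$ with probability at most $2e^{-2Rs^2}$. Hence $\Pr(\Delta>x)\le2C^{1-2x^2}$, and $\mathrm E\Delta^2$ is bounded by an absolute constant.

Write $s=t_k+\theta_c-t_{k'}-\theta_{c'}$. By H1,
$$f_-|s|-2\Delta\varepsilon\le|\widehat p_{k,c}-\widehat p_{k',c'}|\le f_+|s|+2\Delta\varepsilon .$$
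The left inequality shows that the centered true vector satisfies (4) with $\beta=(1+2\Delta)/f_-$, so $\widehat\beta$ is at most this value. The right inequality and (4) then give
$$|u_c-u_{c'}|\le B(|s|+\varepsilon),\qquad B=1+(1+2\Delta)^2(1+f_+)/f_- .$$
For $x\in[0,w]$, choose $c(x)$ to minimize $|\theta_c-x|$, and let $U(x)=u_{c(x)}/B$. By H2, $U$ satisfies (5). Also, $|u_c-BU(\theta_c)|\le B\varepsilon$ for every $c$. Thus $L_+(\boldsymbol u)\le B(\Gamma(\eta)+2\varepsilon)$, and we take expectations. ■

## IV. Convergence Properties

### A. Fixed Converter

*Proposition 3:* If the converter is regular and $T>T^*$, then $\Gamma(\eta)+\eta\le K\Omega(\eta)$ for $\eta\le1$. Moreover, $\Omega(\eta)\to0$ as $\eta\to0$.

*Proof:* Let $U$ satisfy (5). Call $\gamma$ a *near period* on an interval $J$ if $|U(x+\gamma)-U(x)|\le K\eta$ whenever $x,x+\gamma\in J$. Each $a_k$ is a near period on $[0,w]$. The number of operations performed on near periods below depends only on $T,n,w$, so the constants remain independent of $U$ and $\eta$.

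We first construct a short near period on $[0,w]$. Let $b=a_2-a_1$ and $b'=a_3-a_1$. Both are near periods on $J=[0,w-a_1]$, as is seen by moving forward by $a_2$ or $a_3$ and then backward by $a_1$. Since $T\ge9$,
$$a_2+a_3\le\frac2{T-3}\le\frac3T\le3a_1,$$
so $b+b'\le a_1<|J|$.

We now use the subtraction argument associated with the theorem of Fine and Wilf [8]. If $0<\gamma<\gamma'$ are near periods on $J$ with $\gamma+\gamma'\le|J|$, then so is $\gamma'-\gamma$. Indeed, if $x$ and $x+\gamma'-\gamma$ are in $J$, at least one of the intermediate points $x+\gamma'$ and $x-\gamma$ is in $J$. The ratio $b/b'$ is irrational (Appendix I-A). Repeated subtraction therefore produces a near period $\gamma_0$ on $J$ with
$$0<\gamma_0\le\min(w-2a_1,\ w-a_m,\ w/2).$$
Translating by $a_1$ shows that $\gamma_0$ is also a near period on $[a_1,w]$. The two intervals overlap on a length $w-2a_1\ge\gamma_0$. Hence $\gamma_0$ is a near period on $[0,w]$.

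Let $\widetilde U$ be the $\gamma_0$-periodic function on $\mathbb R$ that equals $U$ on $[0,\gamma_0)$. Then $|U-\widetilde U|\le K\eta$ on $[0,w]$. Reducing $x$ and $s\ge0$ modulo $\gamma_0$ and using (5), we obtain, for all real $x$,
$$|\widetilde U(x+a_k)-\widetilde U(x)|\le K\eta\quad(k\le m),\qquad|\widetilde U(x+s)-\widetilde U(x)|\le s+K\eta .$$
Consequently, for all real $x,z$ and all $(\boldsymbol\nu,\nu_0)\in\mathbb Z^m\times\mathbb Z$,
$$|\widetilde U(x+z)-\widetilde U(x)|\le K\eta\Big(1+\sum_{k=1}^m|\nu_k|\Big)+|z-\boldsymbol\nu^t\boldsymbol a-\nu_0\gamma_0|, \tag{6}$$
where $\boldsymbol a=[a_1,\dots,a_m]^t$. Consider the full-rank lattice
$$\Lambda=\{(\eta\boldsymbol\nu,\ \boldsymbol\nu^t\boldsymbol a+\nu_0\gamma_0)\}\subset\mathbb R^{m+1},$$
and let $\varrho$ be its covering radius. Choosing in (6) the lattice point nearest to $(\boldsymbol0,z)$ gives $\Gamma(\eta)\le K(\eta+\varrho)$.

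The dual lattice consists of the points $((\boldsymbol q-\tau\boldsymbol a)/\eta,\ \tau)$ with $\boldsymbol q\in\mathbb Z^m$ and $\tau\gamma_0\in\mathbb Z$. A nonzero dual point with $\tau=0$ has length at least $1/\eta$. If $\tau\ne0$, then $|\tau|\ge1/w$, and the length is at least $1/\Omega(\eta)$. The transference theorem of [12] states that, in dimension $N$, the covering radius times the length of the shortest nonzero dual vector is at most $N/2$. Hence $\varrho\le K\max(\eta,\Omega(\eta))$. Taking $\tau=1/w$ in (3) shows that $\eta\le K\Omega(\eta)$, which proves the first claim.

Finally, $\|\tau\boldsymbol a\|>0$ for every $\tau>0$, because $m\ge3$ (as $a_3<2a_1<w$) and $b/b'$ is irrational. This function is thus bounded below on each interval $[1/w,\tau_1]$. It follows that $\limsup_{\eta\to0}\Omega(\eta)\le1/\tau_1$ for every $\tau_1$. ■

### B. Growing Number of Levels

The constant in Proposition 3 depends on $T$. The next bound is uniform in $T$ and needs no arithmetic assumption.

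*Proposition 4:* Let $w\le1$ and $n\ge wT/2$. For every integer $j$ with $1\le j\le wT/4$,
$$\Gamma(\eta)\le\frac{7\cdot4^j}{w}\,\eta+\Big(\frac{2j}T\Big)^j. \tag{7}$$

*Proof:* Let $s_0=\lfloor wT/4\rfloor\ge wT/8$. For $1\le i\le j$ and integers $0\le s\le s_0$, define
$$D_i(s)=\sum_{k=0}^{i-1}(-1)^{i-1-k}\binom{i-1}k(t_k-t_{k+s}).$$
All indices are at most $wT/2\le T/2$. Thus $D_i(s)$ is a sum of $2^{i-1}$ shifts of the form $t_k-t_{k'}$, each of magnitude at most $2s_0/T\le w/2$.

The increment $D_i(s+1)-D_i(s)$ is the $i$th forward difference of $x\mapsto-\log(T-x)$ at $s$. For $s<s_0$, it equals $(i-1)!/(T-x)^i$ for some $x\in[0,T/2]$. It therefore lies between $2^{-i}q_i$ and $q_i$, where $q_i=(i-1)!\,(2/T)^i$. Put $q_0=w$. Since $D_i(0)=0$,
$$D_i(s_0)\ge\frac w8(i-1)!\,T^{1-i},\qquad\text{so}\qquad\frac{q_{i-1}}{D_i(s_0)}\le\frac{2^{i+2}}w .$$
Any number in $[0,q_{i-1}]$ can thus be brought into $[0,q_i]$ by subtracting at most $2^{i+3}/w$ numbers $D_i(s)$. To do so, subtract $D_i(s_0)$ as often as possible, and then the largest $D_i(s)$ that does not exceed the remainder.

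Let $0\le x<x'\le w$, and apply this procedure to $x'-x$ for $i=1,\dots,j$. We obtain $x''\in[x,x']$ such that $x'-x''\le q_j$ and $x''-x$ is a sum of at most $6\cdot4^j/w$ shifts.

These shifts can be ordered so that the path from $x$ to $x''$ stays in $[0,w]$. While both signs remain available, use a positive shift if the current point is at most $w/2$, and a negative one otherwise. Once only one sign remains, the path moves monotonically to $x''$. By (5), each shift changes $U$ by at most $\eta$, and $|U(x')-U(x'')|\le q_j+\eta$. This proves (7). ■

Suppose now that $w\le1$ and $f_\pm$ are fixed, $C=R$, $h\le R^{-1/2}$, and $T$ grows with $R$, with $n=\lceil wT/2\rceil$. Propositions 2 and 4 have two consequences for estimator (4).

- If $T\ge R^\gamma$ for some $\gamma>0$, its error is $O(\sqrt{(\log R)/R})$. Take $j=\lceil1/\gamma\rceil$.
- If $T/\log R\to\infty$, its error is at most $R^{-1/2+o(1)}$. Take $j=\lceil\epsilon\log R\rceil$ with $\epsilon$ arbitrarily small.

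In comparison, the floor of Proposition 1 reaches the order $R^{-1/2}$ only when $T$ is of order $\sqrt R$.

## V. Lower Bounds

### A. A Testing Argument

All scenes in this section have independent pixels. Call a function on $\mathbb R$ *$\kappa$-small* if its supremum norm and its Lipschitz constant are at most $\kappa$. There is $\kappa_0\in(0,1/2)$ with the following property. If $\chi$ is $\kappa_0$-small, then $\mathrm{id}+\chi$ maps $S$ into the interval where $F_0$ has slope $f_0$, and $F_0\circ(\mathrm{id}+\chi)$ satisfies H1.

For a small $\ell>0$, give each $x\in[0,w]$ the label $i(x)=\min(\lfloor x/\ell\rfloor,\lfloor w/\ell\rfloor-1)$. Then $0\le x-\ell i(x)<2\ell$. Throughout, $\xi,\xi_1,\dots,\xi_C$ are independent and uniform on $[0,w]$.

*Proposition 5:* Assume (2). Let $v$ be a $\mathcal C^1$ function with $v(0)=v(w)=0$ and $|v'|\le1/2$, and let
$$\Psi=\mathrm{id}+v,\qquad V=\frac1{w^2}\int_0^w\!\!\int_0^w|v(x)-v(x')|\,dx\,dx' .$$
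Suppose that $\sup|v|=O(V)$ and $\ell=o(V)$. Consider two models, each with a histogram satisfying H1, random gains, and labels $I_1,\dots,I_C$ that are i.i.d. with the law of $i(\xi)$. Assume the following:

a) $|\theta_c-\ell I_c|\le4\ell$ in model 0, and $|\theta_c-\Psi^{-1}(\ell I_c)|\le4\ell$ in model 1;

b) H2 holds with probability tending to one in both models;

c) the total variation distance between the two laws of $(\boldsymbol I,\boldsymbol y)$ tends to zero.

Then $\mathcal R_-\ge V/40$ eventually.

*Proof:* Let $\vartheta^0_c=\ell I_c$ and $\vartheta^1_c=\Psi^{-1}(\ell I_c)$, so that $\vartheta_c^0-\vartheta_c^1=v\circ\Psi^{-1}(\ell I_c)$. The variable $\Psi^{-1}(\xi)$ has density at least $1/(2w)$, and $v\circ\Psi^{-1}$ is 1-Lipschitz. Hence $L_-(\boldsymbol\vartheta^0-\boldsymbol\vartheta^1)$ has mean at least $V/4-4\ell$. Its variance is $O(V^2/C)$, so it exceeds $V/5$ with probability tending to one.

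For any estimator, let $\mathcal E$ be the event $L_-(\widehat{\boldsymbol\theta}-\boldsymbol\vartheta^0)\ge V/10$. By c), $\Pr_0(\mathcal E)+\Pr_1(\text{not }\mathcal E)\ge1-o(1)$. We now apply the triangle inequality, a), and b). In one of the models, with probability at least $1/2-o(1)$, the gains satisfy H2 and $L_-(\widehat{\boldsymbol\theta}-\boldsymbol\theta)\ge V/10-8\ell$. The claim follows. ■

### B. Below the Critical Value

*Proposition 6:* If $T<T^*$ and (2) holds, then $\liminf\mathcal R_->0$.

*Proof:* Since $w<2a_1$, the interval $J=(w-a_1,a_1)\cap(0,w)$ is not empty. Its points are at a distance less than $a_1$ from every point of $[0,w]$. Thus $t_k+J$ does not meet $[t_{k'},t_{k'}+w]$ when $k\ne k'$.

Fix a nonzero, smooth, $\kappa_0$-small function $v$ supported in $J$. Let $\Psi=\mathrm{id}+v$ and $\Phi(s)=s+\sum_kv(s-t_k)$. Then
$$\Phi(t_k+x)=t_k+\Psi(x)\qquad\text{for all }k\text{ and }x\in[0,w]. \tag{8}$$
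Take $(F,\theta_c)=(F_0,\xi_c)$ in model 0 and $(F_0\circ\Phi,\Psi^{-1}(\xi_c))$ in model 1, with $I_c=i(\xi_c)$ and $\ell=h$. By (8), the two laws of $(\boldsymbol I,\boldsymbol y)$ coincide. Proposition 5 applies with a fixed $V>0$. ■

Identity (8) shows more. For any scene and any gains, $(\boldsymbol X,\boldsymbol\theta)$ and $(\Phi(\boldsymbol X),\Psi(\boldsymbol\theta))$ produce exactly the same quantized image.

### C. Above the Critical Value

Above $T^*$, we can only satisfy (8) approximately. The residual will be hidden in two ways: between the gains, because there are finitely many columns, and below the sampling noise, because there are finitely many rows. The second construction uses priors with matching moments, a technique known from functional estimation [13].

*Proposition 7:* Assume (2), $T>T^*$, and a regular converter. For every $\epsilon>0$, there is $K_\epsilon$ such that, eventually,
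$$\mathcal R_-\ge\Omega(h)/K\qquad\text{and}\qquad\mathcal R_-\ge\Omega(R^{-1/2-\epsilon})/K_\epsilon. \tag{9}$$
Consequently, $\mathcal R_-\ge\eta^\epsilon\Omega(\eta)$ eventually, for every $\epsilon>0$.

*Proof:* We take $\ell_0=h/4$ for the first bound and $\ell_0=R^{-1/2-\epsilon}$ for the second.

*1) Choice of the scale.* Let $\delta=1/(8(n+1)^2)$. There is $\ell\in[\ell_0/2,\ell_0]$ such that
$$\|(t_k-t_{k'})/\ell\|\ge\delta\qquad(k\ne k'). \tag{10}$$
Indeed, draw $1/\ell$ uniformly from $[1/\ell_0,2/\ell_0]$. Once $\ell_0\le a_1$, each pair violates (10) with probability at most $4\delta$, and these probabilities sum to less than one.

*2) An approximate ambiguity.* Let $\tau$ attain the maximum in the definition of $A=\Omega(\ell)$. Then $A\tau\le1$, $A\le w$, and $A\|\tau\boldsymbol a\|\le\ell$. For a small constant $\kappa$, define
$$v(x)=\kappa A\sin(\pi\tau x)\sin(\pi\tau(w-x)),\qquad\Psi=\mathrm{id}+v .$$
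Up to an additive constant, $v$ is a sinusoid of amplitude $\kappa A/2$ and period $1/\tau\le w$. It vanishes at $0$ and $w$, and $|v'|\le\pi\kappa A\tau\le\pi\kappa$. Whole periods cover at least half of $[0,w]$, so $V\ge\kappa A/K$. Proposition 10 gives $\ell=o(A)$. Thus $v$ meets the requirements of Proposition 5.

For $k>m$, we have $t_k+w\le t_{k-1}$. We can therefore define
$$e(s)=\begin{cases}v(s-t_m),&s\ge t_m,\\ v(s-t_k),&s\in[t_k,t_k+w],\ k>m,\\0,&\text{otherwise.}\end{cases}$$
This function is continuous and $K\kappa$-small. With $\Phi=\mathrm{id}+e$, we have, for $x\in[0,w]$,
$$\Phi(t_k+\Psi^{-1}(x))=t_k+x+\zeta_k(x),\qquad|\zeta_k(x)|\le\pi m\kappa\ell . \tag{11}$$
For $k\ge m$, the residual $\zeta_k$ is zero. For $k<m$, the number $t_k-t_m=a_{k+1}+\dots+a_m$ is within $m\|\tau\boldsymbol a\|/\tau$ of a multiple of the period of $v$, and the bound on $v'$ gives (11).

*3) Finitely many columns.* By (10), the points $t_k+\ell i$, where $i$ ranges over the labels, are at least $\delta\ell$ apart. Let $\chi$ interpolate the values $\chi(t_k+\ell i)=\zeta_k(\ell i)$ linearly, and be constant beyond the extreme points. By (11), $\chi$ is $K\kappa$-small. With $I_c=i(\xi_c)$, take
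$$\begin{aligned}&\text{model 0:}&&F=F_0\circ(\mathrm{id}+\chi),&&\theta_c=\ell I_c,\\&\text{model 1:}&&F=F_0\circ\Phi,&&\theta_c=\Psi^{-1}(\ell I_c).\end{aligned}$$
Both histograms satisfy H1 for small $\kappa$. Given the labels, all the probabilities $F(t_k+\theta_c)$ are the same in the two models. By (2), every label occurs with probability tending to one, and H2 then holds because $4\ell\le h$. Proposition 5 gives the first bound in (9).

*4) Finitely many rows.* We add to the histogram a ripple of wavelength $\ell$. Let
$$\mu(x)=\kappa_1\exp\frac1{2-\cos2\pi x},\qquad G(s)=F_0\big(s+\ell\mu(s/\ell)\big),$$
where $\kappa_1>0$ is fixed so that $\mu$ is $\kappa_0/4$-small. For small $\kappa$, both $G$ and $G\circ\Phi$ satisfy H1.

In model 1, take $F=G\circ\Phi$, $\theta_c=\Psi^{-1}(\xi_c)$, and $I_c=i(\xi_c)$. In model 0, take $F=G$, draw the $\theta_c$ independently from a density $\rho$ constructed below, and let $I_c=i(\theta_c)$.

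The points with label $i$ are of the form $\ell(i+x)$, where $x$ ranges from $0$ to some $x_i\in[1,2)$. In model 0, if $\theta_c=\ell(i+x)$, then
$$F(t_k+\theta_c)=F_0(t_k+\ell i)+f_0\ell\,z_k(x),\qquad z_k(x)=x+\mu(x+t_k/\ell). \tag{12}$$
In model 1, if $\xi_c=\ell(i+x)$, the same formula holds with $z_k(x)$ replaced by
$$z^*_k(x)=z_k\big(x+\zeta_k(\ell(i+x))/\ell\big).$$
By (11), $|z_k^*-z_k|\le K\kappa$.

Fix an integer $M$ such that $CR^{-\epsilon(M+1)}\to0$, which is possible by (2). Let $\boldsymbol\omega(\boldsymbol z)$ be the vector of all monomials of degree at most $M$ in $z_0,\dots,z_n$, and let
$$\mathbf H=\int_0^1\boldsymbol\omega(\boldsymbol z(x))\,\boldsymbol\omega(\boldsymbol z(x))^t\,dx .$$
By (10) and Appendix I-B, $\mathbf H^{-1}$ exists and is bounded independently of $\ell$ and $\kappa$. Define
$$\boldsymbol\gamma_i=\mathbf H^{-1}\int_0^{x_i}\big[\boldsymbol\omega(\boldsymbol z^*(x))-\boldsymbol\omega(\boldsymbol z(x))\big]dx,$$
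$$\rho(\ell(i+x))=\frac1w\Big[1+\mathbf 1_{[0,1]}(x)\,\boldsymbol\gamma_i^t\boldsymbol\omega(\boldsymbol z(x))\Big].$$
The correction in the last bracket is at most $\kappa$ times a constant depending on $M$. We fix $\kappa$ so small that $\rho\ge1/(2w)$. By construction,
$$\int_0^{x_i}\boldsymbol\omega(\boldsymbol z(x))\,\rho(\ell(i+x))\,dx=\frac1w\int_0^{x_i}\boldsymbol\omega(\boldsymbol z^*(x))\,dx. \tag{13}$$
The constant monomial in (13) shows that $\rho$ is a probability density and that the labels have the same law in both models. Conditions a) and b) of Proposition 5 hold, the latter because both gain densities are at least $1/(2w)$.

It remains to check c). Fix a label $i$. Given the vector $\boldsymbol z$ in (12), a column consists of $R$ independent draws among $n+2$ cells, with probabilities $P_q+\ell\lambda_q(\boldsymbol z)$. Here the $P_q\ge1/K$ sum to one, and the $\lambda_q$ are fixed linear forms that sum to zero. Let $\mathcal L_{\boldsymbol z}$ be the likelihood ratio of the column with respect to $P^{\otimes R}$. Then
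$$\mathrm E_P[\mathcal L_{\boldsymbol z}\mathcal L_{\tilde{\boldsymbol z}}]=\big(1+\ell^2Q(\boldsymbol z,\tilde{\boldsymbol z})\big)^R,\qquad Q(\boldsymbol z,\tilde{\boldsymbol z})=\sum_q\frac{\lambda_q(\boldsymbol z)\lambda_q(\tilde{\boldsymbol z})}{P_q},$$
and $|Q|\le K$ on the vectors considered.

Let $\nu$ be the law of $\boldsymbol z$ in model 0 minus that of $\boldsymbol z^*$ in model 1, both conditional on the label $i$. By (13), $\nu$ annihilates all polynomials of degree at most $M$. The squared $L_1$ distance between the two conditional laws of the column is therefore at most
$$\mathrm E_P\Big[\Big(\int\mathcal L_{\boldsymbol z}\,d\nu\Big)^2\Big]=\sum_{j>M}\binom Rj\ell^{2j}\iint Q^j\,d\nu\,d\nu\le4\sum_{j>M}(KR\ell^2)^j=O\big(R^{-2\epsilon(M+1)}\big).$$
The labeled columns are independent. The two laws of $(\boldsymbol I,\boldsymbol y)$ are thus at a distance $O(CR^{-\epsilon(M+1)})\to0$. Proposition 5 gives the second bound in (9).

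*5) Combination.* If $h\ge\varepsilon$, then $\Omega(h)\ge\Omega(\eta)/3$. Otherwise, $\eta=R^{-1/2+o(1)}$ by (2), and
$$\Omega(R^{-1/2-\epsilon})\ge\frac{R^{-1/2-\epsilon}}\eta\,\Omega(\eta)=\eta^{2\epsilon+o(1)}\Omega(\eta).$$
Since $\epsilon$ is arbitrary, the last claim follows. ■

## VI. Practical Considerations

The simulations of [1] use gains in $[0.975,1.025]$, a range representative of SPOT instruments. Then $w=\log(41/39)$ and $T^*\approx40.49$. In our model, a 5-bit converter ($T\le32$) does not allow uniformly consistent self-calibration, whereas a 6-bit converter does, provided that the scene reaches its upper levels. This is close to the resolution at which MAP loses its advantage in [1]. That experiment compares particular estimators on particular images, however, and Theorem 1 does not predict its outcome.

The position of the thresholds also matters. For the same gains, a truncating 6-bit converter has $T=63$, $n=62$, and $m=43$. There are only 18 primes up to 63, so no estimator has an error below $\eta^{17/18+o(1)}$. For almost every $T\in(62.5,63.5)$, the error $\eta^{42/43+o(1)}$ is attained. The ideal converter is thus asymptotically worse than almost every slightly offset one. The difference is small, and at current image sizes it may well be outweighed by the constants, which we have not optimized.

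Assumption H1 differs from the assumptions of the consistency result in [1], and neither set implies the other. The scenes in our lower bounds have bounded i.i.d. pixels. Their horizontal log-differences are i.i.d. along-track with an even density, but this density need not be unimodal. The lower bounds also use the fact that the distribution of the gains is unknown. Proposition 6 uses a fixed smooth deformation, whereas Proposition 7 uses histograms that oscillate on a fine scale. In the upper bounds, independence of the rows serves only to control $\Delta$.

## VII. Conclusion and Perspectives

Quantization leaves a worst-case error floor in any destriping method whose limit depends only on pairs of adjacent columns. Under a common histogram and with gains that fill an interval, a floor is unavoidable below $T^*$. Above $T^*$, for regular converters, a linear program on the column histograms removes it, and no estimator improves on the rate $\Omega(\eta)$ by a power of $\eta$.

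Several questions remain. For rational $T$, Theorem 1 expresses the minimax error through $\Omega$, but we do not know whether the exponent equals $1-1/d$. This is a question about simultaneous approximation of ratios of logarithms of rational numbers. The boundary case $T=T^*$ is not treated, nor are the rates for histograms of prescribed smoothness. Finally, estimator (4) has not been tested on images, and it is more costly than the tridiagonal iterations of [1]. Combining its constraints with the MAP criterion would be a natural next step.

## Appendix I

### A. An Irrationality Result

*Proposition 8:* For a regular converter, $(a_2-a_1)/(a_3-a_1)$ is irrational.

*Proof:* Otherwise, $i(a_2-a_1)=j(a_3-a_2)$ for some positive integers $i$ and $j$, i.e.,
$$\left[\frac{(T-1)^2}{(T-1)^2-1}\right]^i=\left[\frac{(T-2)^2}{(T-2)^2-1}\right]^j .$$
The two sides are different rational functions of $T$, since only the first has a pole at zero. Hence $T$ is not transcendental. If $T=p/q$ in lowest terms, the reduced numerators of the two sides are $(p-q)^{2i}$ and $(p-2q)^{2j}$. These are coprime and larger than one, which is a contradiction. ■

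### B. Invertibility of the Moment Matrix

*Proposition 9:* Let $z_k(x)=x+\mu(x+\varphi_k)$ for $k=0,\dots,n$. For each $M$, the smallest eigenvalue of $\mathbf H$ is bounded below by a positive constant, uniformly over the phases such that $\|\varphi_k-\varphi_{k'}\|\ge\delta$ for $k\ne k'$.

*Proof:* The admissible phases form a compact set modulo 1, and $\mathbf H$ depends continuously on them. It suffices to show that no nonzero polynomial vanishes on the curve $\boldsymbol z([0,1])$.

The function $z_k$ is holomorphic outside the discrete set $\Sigma_k=\{x\in\mathbb C:\cos2\pi(x+\varphi_k)=2\}$, at whose points it has essential singularities. The sets $\Sigma_k$ are disjoint, because the phases are distinct modulo 1. A polynomial relation on $[0,1]$ extends to the complement of their union.

Suppose that a relation exists, and let $k$ be the smallest index for which $z_0,\dots,z_k$ satisfy one. Then $z_k$ is a root of a polynomial of positive degree whose coefficients are polynomials in $z_0,\dots,z_{k-1}$. By minimality, the leading coefficient is not the zero function. All coefficients are holomorphic near a point $x_0\in\Sigma_k$. Cauchy's bound on the roots of a polynomial then gives $|z_k(x)|=O(|x-x_0|^{-N})$ for some $N$. This is impossible at an essential singularity. ■

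### C. Size of the Function $\Omega$

*Proposition 10:* For a regular converter with $T>T^*$, we have $\Omega(\eta)\ge\eta^{1-1/d}/K$ for $\eta\le1$. If $T$ is an integer, $d$ is at most the number of primes up to $T$. For given $n$ and $w$, and for almost every such real $T$, we have $d=m$ and $\Omega(\eta)=\eta^{1-1/m+o(1)}$ as $\eta\to0$.

*Proof:* We have $d\ge2$ by Proposition 8. Let $\alpha_1>0,\alpha_2,\dots,\alpha_d$ be a basis of the additive group generated by $a_1,\dots,a_m$, and let $N=\lceil\eta^{-1/d}\rceil$. By Dirichlet's theorem, there is an integer $1\le q\le N^{d-1}$ with $\|q\alpha_i/\alpha_1\|\le1/N$ for all $i$. The number $\tau=\lceil\alpha_1/w\rceil q/\alpha_1$ satisfies $1/w\le\tau\le KN^{d-1}$ and $\|\tau\boldsymbol a\|\le K/N$. Substitution in (3) proves the first claim.

If $T$ is an integer, each $a_k$ is an integer combination of logarithms of primes up to $T$. This proves the second claim.

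For the third, we use the following theorem of Kleinbock and Margulis [14]. Let $\psi_1,\dots,\psi_N$ be real analytic on an interval, with $1,\psi_1,\dots,\psi_N$ linearly independent over $\mathbb R$. Then, for almost every $T$ and every $\epsilon>0$, only finitely many integers $q\ge1$ satisfy $\max_i\|q\psi_i(T)\|\le q^{-1/N-\epsilon}$.

The functions $a_k(T)$ are linearly independent, since $a_k'(T)=1/(T-k+1)-1/(T-k)$ has a pole at $k$ that the preceding derivatives lack. We apply the theorem to $a_2/a_1,\dots,a_m/a_1$, for each of the finitely many possible values of $m$. For almost every $T$ and every $\sigma>1/(m-1)$, this gives
$$\max_{k\le m}\|qa_k/a_1\|\ge q^{-\sigma}/K\qquad\text{for all }q\ge1,$$
where $K$ may now depend on $\sigma$.

Given $\tau\ge1/w$, let $q$ be the integer nearest to $\tau a_1$. If $q=0$, then $\|\tau\boldsymbol a\|\ge a_1/w$. Otherwise, $q\le K\tau$ and
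$$\|qa_k/a_1\|\le\|\tau a_k\|+(a_k/a_1)\|\tau a_1\|\le K\|\tau\boldsymbol a\| .$$
In both cases, $\|\tau\boldsymbol a\|\ge\tau^{-\sigma}/K$. Therefore,
$$\Omega(\eta)\le\sup_{\tau>0}\min(1/\tau,\ K\eta\tau^\sigma)\le K\eta^{1/(1+\sigma)} .$$
Letting $\sigma$ decrease to $1/(m-1)$ gives $\Omega(\eta)\le\eta^{1-1/m+o(1)}$. Since $d\le m$, comparison with the first claim gives $d=m$ and equality of the exponents. ■

## References

[1] H. Carfantan and J. Idier, "Statistical linear destriping of satellite-based pushbroom-type images," *IEEE Trans. Geosci. Remote Sens.*, vol. 48, no. 4, pp. 1860–1871, 2010.

[2] B. K. P. Horn and R. J. Woodham, "Destriping LANDSAT MSS images by histogram modification," *Comput. Graph. Image Process.*, vol. 10, pp. 69–83, 1979.

[3] M. Wegener, "Destriping multiple sensor imagery by improved histogram matching," *Int. J. Remote Sens.*, vol. 11, no. 5, pp. 859–875, 1990.

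[4] V. Martin and A. Kelbert, "Multiscale statistical image destriping algorithm," in *Proc. SPIE*, vol. 9643, 96430B, 2015.

[5] M. Amrouche, H. Carfantan, J. Idier, and V. Martin, "Statistical destriping of pushbroom-type images based on an affine detector response," *IEEE Trans. Geosci. Remote Sens.*, vol. 60, 2022.

[6] M. V. Levine, "Transformations that render curves parallel," *J. Math. Psychol.*, vol. 7, pp. 410–443, 1970.

[7] M. D. Grossberg and S. K. Nayar, "Determining the camera response from images: What is knowable?" *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 25, no. 11, pp. 1455–1467, 2003.

[8] N. J. Fine and H. S. Wilf, "Uniqueness theorems for periodic functions," *Proc. Amer. Math. Soc.*, vol. 16, pp. 109–114, 1965.

[9] I. M. Johnstone and M. Raimondo, "Periodic boxcar deconvolution and Diophantine approximation," *Ann. Stat.*, vol. 32, no. 5, pp. 1781–1804, 2004.

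[10] J. S. Ellenberg and L. Jain, "Convergence rates for ordinal embedding," arXiv:1904.12994, 2019.

[11] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, no. 3, pp. 1269–1283, 1990.

[12] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Math. Ann.*, vol. 296, pp. 625–635, 1993.

[13] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Relat. Fields*, vol. 113, pp. 221–253, 1999.

[14] D. Y. Kleinbock and G. A. Margulis, "Flows on homogeneous spaces and Diophantine approximation on manifolds," *Ann. Math.*, vol. 148, pp. 339–360, 1998.
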